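# Sharp Asymptotic Laws for Worst-Link Content Replication and Delivery in Grid Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the joint replication and delivery problem of Gitzenis, Paschos and Tassiulas. The nodes of a square torus cache whole files, request them according to a common popularity law, and receive them by unicast over splittable routes. The goal is to minimize the load of the busiest link. Earlier analyses concern the order of this load; we determine its leading term whenever it grows. For every grid size, cache size, popularity law and catalogue that fits in the network, the optimum is $\Phi+O(1+\Phi^{9/10})$. Here $\Phi$ is the value of an allocation problem that accounts only for the mean delivery distance and the traffic leaving a single replica. An allocation problem with closed-form costs approximates $\Phi$ within the factor $3/(2\sqrt2)\approx1.061$. For Zipf popularity and a growing catalogue, we obtain the leading term in every regime of growing load, with a variational constant in two of them. When single copies nearly fill the caches, new phases appear, in which the earlier worst-link laws fail even in order.

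*Index Terms*—Caching, link congestion, multihop networks, quantization, scaling laws, Zipf law.

## I. INTRODUCTION

Multihop wireless networks scale poorly when traffic flows between random pairs of nodes, because routes lengthen as the network grows [2]. When users ask for content, caching can shorten the routes. The benefit depends on how the storage is shared among files, where the copies lie, and how requests are routed to them.

Gitzenis, Paschos and Tassiulas [1] combined these decisions into one problem on a torus of $N$ nodes, with $M$ files and $K$ cache slots per node. Their primary objective is the smallest achievable load $C^\star$ of the busiest link. For $N$ a power of 4, their main theorem asserts that a canonical placement is optimal up to a constant factor and a popularity-dependent additive term. They then derive orders of growth under Zipf popularity.

We remove the constant factor. After a review of related work (Section II) and of the model (Section III), we present the following results.

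1) We introduce a problem in which each file selects a pattern of replicas on the continuous torus, subject to one total storage budget. Its value $\Phi$ satisfies
$$\Phi-\tfrac14\le C^\star\le\Phi+O(1+\Phi^{9/10})$$
on every instance of the model, with an absolute implied constant (Theorem 9).

2) We approximate $\Phi$ within a factor $3/(2\sqrt2)$ by an explicit problem on replica counts (Corollary 10). When $M=o(KN)$, we obtain for any popularity law $[p_m]$ the closed form
$$C^\star=(1+o(1))\frac{\sqrt2}{6\sqrt K}\Big(\sum_m p_m^{2/3}\Big)^{3/2}+O(1)$$
(Theorem 12).

3) For Zipf popularity with any fixed exponent $\tau>0$, $M\to\infty$ and arbitrary $K$, we find the leading term of $C^\star$ in every regime where it grows (Theorem 15).

4) We show that the links next to a popular replica can determine the order of $C^\star$ when $KN-M=o(N)$. In this range the worst-link theorem of [1] needs correction (Section V-D).

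### A. Asymptotic Notation

The symbols $o,O,\Omega,\Theta$ have their usual meaning, and $f\sim g$ means $f/g\to1$. We write $f\simeq g$ for $f=(1+o(1))g+O(1)$. Equivalently, $f\sim g$ along subsequences where $g\to\infty$, and $f$ is bounded along subsequences where $g$ is bounded. Implied constants are absolute in Sections IV-A to IV-D and their proofs.

## II. PROBLEM BACKGROUND & RELATED WORK

Replication proportional to $p_m^{2/3}$ in planar networks is due to Jin and Wang [3]. The work closest to ours is [1], which adds the requirement of one copy per file, bounds hop counts by diamond-shaped clusters, and fills caches periodically along diagonals. We use all three ideas. Its authors later extended the order analysis to growing $K$ [4].

Scaling laws have since been derived for randomly placed nodes [5], [6], for networks that tolerate outages [7], and for physical-layer cooperation [8], [9]. Their optimality statements hold up to constant factors or at the level of scaling exponents. Liu and Lau [8] also compute the exact throughput of a particular scheme on a grid. In that scheme every node holds a coded fraction of every file, so symmetry balances the links. Whole files do not allow this symmetry.

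Local bottlenecks have been observed in other models. Nearest-cache selection can be arbitrarily poor for a given placement [10], and the links around a single server can carry the largest load [11]. Here this effect has to be optimized jointly with the placement.

Minimizing the mean distance for one file is a quantization problem [12], and diamond tessellations also appear in similarity caching [13]. Our construction further uses randomized rounding [14], the rounding of flows by geometric weight classes [15], and randomized routing through nested submeshes [16]. What is new is their combination into a scheme that loses only a factor $1+o(1)$ as the load grows. This holds even if every cache is full, $N$ is arbitrarily large compared with the load, and single replicas saturate all four of their links.

## III. BASIC DEFINITIONS AND THE GENERAL PROBLEM

### A. Network, Files and Delivery

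We use the model of [1]. The network is the $L\times L$ torus, $L\ge3$, with $N=L^2$ nodes and $2N$ undirected, non-interfering links. There are $M$ unit-size files, with popularities $p_1\ge\dots\ge p_M>0$ that sum to 1. Each node stores at most $K$ whole files, where $K$ is a positive integer. Every file must be stored somewhere, so we assume that the *spare capacity*
$$S\triangleq KN-M$$
is nonnegative.

Each node requests file $m$ at rate $p_m$. It may split this traffic arbitrarily among paths to nodes that hold $m$. The load $C_\ell$ of link $\ell$ is the total rate of the paths through it.

### B. General Replication-Routing Problem

**PROBLEM 1** [WORST LINK]: *Minimize $\max_\ell C_\ell$ over the cache contents and the routes.*

This is problem WN of [1]. We denote its value by $C^\star$.

## IV. PATTERN-BASED FORMULATIONS

We first relax Problem 1, and then turn any solution of the relaxation into a placement and routing of nearly the same cost. Appendix A contains the proofs for this section.

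### A. Patterns and Mean Distance

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$ carry the $\ell_1$ distance. A *pattern* $\Pi$ consists of $W\ge1$ sites $z_1,\dots,z_W\in\mathbb T$, possibly coincident, and a random pair $(X,I)$. The client $X$ is uniform on $\mathbb T$, and $I\in\{1,\dots,W\}$ is the site that serves it. The *mean distance* and the *largest share* are
$$d(\Pi)\triangleq\mathbb E\,\mathrm{dist}(X,z_I),\qquad s(\Pi)\triangleq\max_i\Pr(I=i)\ge1/W.$$
The pattern is *balanced* if $s(\Pi)=1/W$.

**LEMMA 1** [MEAN DISTANCE]: *Every pattern with $W$ sites has $d(\Pi)\ge\frac{\sqrt2}{3\sqrt W}$. Some balanced pattern with $W$ sites has*
$$d(\Pi)\le\frac{\sqrt2}{3\sqrt W}\min\Big\{1+O(1/W),\ \frac3{2\sqrt2}\Big\}.$$

Let $e_W$ be the infimum of $d(\Pi)$ over patterns with $W$ sites. It is non-increasing in $W$, with $e_1=1/2$, $e_W\le\frac1{2\sqrt W}$ and $e_W\sim\frac{\sqrt2}{3\sqrt W}$.

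### B. The Pattern Problem

**PROBLEM 2** [PATTERNS]: *Choose a pattern $\Pi_m$ with $W_m$ sites for each file, subject to $\sum_mW_m\le KN$, so as to minimize*
$$\max\Big\{\frac L2\sum_mp_m\,d(\Pi_m),\ \ \frac N4\max_mp_m\,s(\Pi_m)\Big\}.\tag{1}$$

Let $\Phi$ be the infimum. The first term represents the average link load. The second, the *hot-spot* term, divides the output of a replica among its four links. Problem 2 contains no routes and no per-node cache constraints.

**LEMMA 2** [PATTERN BOUND]: $\Phi\le C^\star+1/4$.

### C. Replication Policy Design

Fix feasible patterns for which (1) is at most $c$, where $c_0\le c\le N$ and $c_0$ is a sufficiently large absolute constant. Let $\varepsilon$ be the power of $1/4$ with $\varepsilon^{-10}\le c/4<(4/\varepsilon)^{10}$. Put
$$h=\varepsilon^{-1},\qquad g=2^\gamma=\varepsilon^{-3/2},\qquad\eta=10\varepsilon^2.$$
Choose the integer $\nu$ with $\varepsilon^{-2}\le L2^{-\nu}<2\varepsilon^{-2}$, and let $b=\lfloor L2^{-\nu}\rfloor\ge\varepsilon^{-2}$. Since $L\ge\sqrt c\ge2\varepsilon^{-5}$, we have $\nu>2\gamma$.

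Cut each axis into $2^\nu$ arcs of $b$ or $b+1$ nodes. The products of arcs, called *blocks*, form a torus of side $2^\nu$. For $0\le k\le\nu$, its dyadic partition into squares of $2^k\times2^k$ blocks gives the *$k$-squares*. We plan for a nominal request rate of $(b+1)^2$ per block. The total nominal rate is
$$\bar N=4^\nu(b+1)^2=(1+O(\varepsilon^2))N.$$

*Step 1: periodic patterns.* Each file is given a pattern $\Pi'_m$ with $w_m$ sites, to be repeated $2^{j_m}$ times along each axis.

- If $W_m<h$, the file is *rare*. Set $j_m=0$, $w_m=W_m$ and $\Pi'_m=\Pi_m$.
- Otherwise, let $j_m$ be the largest integer $j\le\nu-2\gamma$ with $h4^j\le W_m$. Set $w_m=\min\{\lfloor4^{-j_m}W_m\rfloor,4h\}-1$, and let $\Pi'_m$ be the balanced pattern of Lemma 1.

Order the rare files by increasing $p_m/W_m$, and take the shortest initial segment that holds at least a fraction $\eta$ of their sites. These files are *loose*; they will fill the cache slots left over by the others. All remaining files, rare or not, are *pinned*.

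A pinned file has *level* $k_m=\nu-\gamma-j_m\ge\gamma$. It gets $4^{j_m}$ replicas for each site $i$ of $\Pi'_m$, each with *output* $\bar Np_m4^{-j_m}\Pr(I=i)$. A loose file has level $k_m=\nu$. It gets $W_m$ replicas, each with output $\bar Np_m/W_m$.

**LEMMA 3** [PERIODIC PATTERNS]:

1) *There are at most $KN$ replicas, of which at most $(1-\eta)KN$ are pinned. Also $1\le w_m<4h$.*
2) *Every output is at most $\bar q=4(1+O(\varepsilon))c$.*
3) $\frac L2\sum_mp_m2^{-j_m}d(\Pi'_m)\le(1+O(\varepsilon))c$.
4) $b\sum_mp_m2^{k_m}=O(\varepsilon c)$.

*Step 2: homes.* The *cells* of file $m$ are the $k_m$-squares. Each replica is given one cell as its *home*. For a loose replica this is the whole torus.

The cells of a pinned file form a torus of side $g2^{j_m}$. Represent the sites of $\Pi'_m$ in $[0,1)^2$, write $X=z_I+\Delta\pmod1$ with $\Delta\in[-\frac12,\frac12]^2$, and set
$$a_i=\lfloor gz_i\rfloor,\qquad D=\lfloor g(z_I+\Delta)\rfloor-a_I,$$
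with floors taken coordinatewise. Then $a_I+D$ is uniform modulo $g$, both coordinates of $D$ have absolute value less than $g$, and
$$\mathbb E\|D\|_1\le g\,d(\Pi'_m)+2.\tag{2}$$

The homes of the replicas of site $i$ are the $4^{j_m}$ cells congruent to $a_i$ modulo $g$. Each such replica sends its output to the cell at displacement $D$, drawn conditionally on $I=i$. It uses a *cell path* that runs along a row and then along a column. Every cell thus receives its nominal demand $(b+1)^24^{k_m}p_m$.

We are free to reflect this whole arrangement in the diagonal and to shift it by whole cells, separately for each file. Let $\Lambda_k$ be the largest traffic between two adjacent $k$-squares due to the cell paths of the level-$k$ files.

**LEMMA 4** [BALANCED HOMES]: *One can choose the reflections and shifts, and spread each replica fractionally over the blocks of its home, so that every block $B$ receives at most $K|B|$ replicas and*
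$$\sum_k2^{-k}\Lambda_k\le(1+O(\varepsilon))bc,\qquad\sum_k2^k\beta_k=O(\varepsilon bc),\qquad\sum_k\beta_k=O(c).$$
*Here $\beta_k$ is the largest total output of level-$k$ replicas spread onto one block, each counted with its fraction.*

*Step 3: blocks.* We now assign each replica to a single block of its home. For a $j$-square $Q$, let $\sigma(Q)$ be the total output of the replicas of level at least $j$ that are assigned to blocks of $Q$.

**LEMMA 5** [INTEGRAL ASSIGNMENT]: *There is an assignment with at most $K|B|$ replicas in each block $B$, such that every $j$-square $Q$ satisfies*
$$\sigma(Q)\le2\cdot4^j\sum_{k\ge j}\beta_k+2\bar q.$$
*In particular, $\sigma(B)=O(c)$ for every block.*

*Step 4: nodes.* Number the nodes of each arc from 0. In each block, list the replicas as $i=0,1,\dots$ in order of non-increasing output.

- In a $b'\times b'$ block, put replica $i$ at $(i\bmod b',\ (i+\lfloor i/b'\rfloor)\bmod b')$.
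- In a $b_1\times b_2$ block with $b_1\ne b_2$, put it at $(i\bmod b_1,\ i\bmod b_2)$.

Copies of one file at one node are merged. The replicas $i<h$, called *leaders*, lie at the positions $(i,i)$.

**LEMMA 6** [PLACEMENT VALIDITY]: *Each node holds at most $K$ files. In any row or column of a block, the replicas other than leaders have total output $O(\varepsilon c)$.*

### D. Routing and Optimality for the Worst-Link Problem

We describe routes from the replica to the client, first on the torus of blocks. Traffic of a level-$k$ replica in block $B_0$ travels in three stages.

1) It visits $B_1,\dots,B_k$, where $B_j$ is an independent uniform block of the $j$-square containing $B_0$.
2) It follows its independently drawn cell path, moving $2^k$ blocks in a straight line at each step. Loose files skip this stage.
3) It moves to an independent uniform block of the final cell.

Each move in stages 1 and 3 stays inside its square, and runs along a row and then a column. Every block receives file $m$ at rate $(b+1)^2p_m$.

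**LEMMA 7** [BLOCK LINK LOAD]: *The traffic between any two adjacent blocks is at most $(1+O(\varepsilon))bc$.*

A node in block $B$ draws its replica and block route for file $m$ from this traffic, conditioned on ending in $B$. Since $|B|\le(b+1)^2$, actual rates never exceed the nominal ones.

A leader may saturate all four of its links, so through traffic must avoid them. We therefore *reserve* the rows and columns numbered below $h$ in their arcs. Each route independently draws a uniform position $u\in\{h,\dots,b-1\}^2$, its *port* in every block, and proceeds as follows.

- *Exit.* It leaves the replica in a uniformly chosen direction and goes straight for a uniform number of hops in $\{1,\dots,\lfloor b/2\rfloor\}$. If this segment is horizontal, it continues vertically to the row of the port of $B_0$, and then horizontally to that port. The vertical case is symmetric.
- *Transit.* It follows the block route in straight lines from port to port.
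- *Arrival.* It goes from the last port to the client within the block, along a row and then a column.

Erasing any loops can only reduce the loads.

**LEMMA 8** [LINK LOAD]: *Every link carries at most $(1+O(\varepsilon))c$.*

**THEOREM 9** [FIRST-ORDER OPTIMALITY]: *There is an absolute constant $\Gamma$ such that, for all $L\ge3$, $K\ge1$, $M\le KN$ and $[p_m]$,*
$$\Phi-\tfrac14\ \le\ C^\star\ \le\ \Phi+\Gamma\,(1+\Phi^{9/10}).$$

**COROLLARY 10** [EXPLICIT APPROXIMATION]: *Let $\Psi$ be the minimum of*
$$\max\Big\{\frac{\sqrt2}6\sum_mp_m\sqrt{\frac N{W_m}},\ \ \frac N4\max_m\frac{p_m}{W_m}\Big\}$$
*over positive integers with $\sum_mW_m\le KN$. Then $\Psi\le\Phi\le\frac3{2\sqrt2}\Psi$, and the upper factor is attained.*

### E. Splitting the Spare Capacity

For real $R\ge0$, define
$$C_{\rm av}(R)\triangleq\min\frac L2\sum_mp_me_{W_m},\qquad C_{\rm hot}(R)\triangleq\min\frac N4\max_m\frac{p_m}{W_m}.$$
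Both minima are over positive integers with $\sum_m(W_m-1)\le R$.

**LEMMA 11** [SPLITTING]: *For $0\le R\le S$,*
$$\max\{C_{\rm av}(S),C_{\rm hot}(S)\}\le\Phi\le\max\{C_{\rm av}(S-R),C_{\rm hot}(R)\}.$$
*Moreover, $C_{\rm hot}(R)\le N/(4R)$ for $R>0$.*

**THEOREM 12** [CAPACITY FOR $M=o(KN)$]: *Along any sequence of instances with $M=o(KN)$, with arbitrary popularities,*
$$C^\star\simeq\frac{\sqrt2}{6\sqrt K}\Big(\sum_mp_m^{2/3}\Big)^{3/2}.$$

## V. ASYMPTOTIC LAWS FOR ZIPF POPULARITY

### A. Zipf Law and Constants

Fix $\tau>0$ and let $p_m=m^{-\tau}/H_\tau(M)$, where $H_\tau(M)=\sum_{m\le M}m^{-\tau}$. We consider sequences of instances with $M\to\infty$, in which $N$ and $K$ may vary freely subject to $M\le KN$. Riemann's zeta function is denoted by $\zeta$. The proofs are in Appendix B.

For $\tau<3/2$, define
$$F_\tau(y)\triangleq\inf\Big\{\int_0^yt^{-\tau}e_{W(t)}\,dt\ :\ \int_0^y(W(t)-1)\,dt\le1\Big\},\tag{3}$$
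over non-increasing functions $W:(0,y)\to\{1,2,\dots\}$. We allow $0<y<\infty$, and also $y=\infty$ if $\tau>1$. These constants are positive and finite.

Let $x_R$ be the $(\lfloor R\rfloor+1)$-th smallest of the numbers $jm^\tau$, for integers $j,m\ge1$, counted with multiplicity.

### B. Estimation of $C_{\rm av}$ and $C_{\rm hot}$

**LEMMA 13** [AVERAGE TERM]: *Let $M,R\to\infty$.*

1) *If $\tau<3/2$ and $M/R\to y$, with $y$ allowed in (3), then $C_{\rm av}(R)\sim\dfrac{LR^{1-\tau}F_\tau(y)}{2H_\tau(M)}$.*
2) *If $M/R\to\infty$, then $C_{\rm av}(R)\sim L/4$ for $\tau<1$, and $C_{\rm av}(R)\sim\dfrac{L\ln(M/R)}{4\ln M}$ for $\tau=1$.*
3) *If $\tau=3/2$, then $C_{\rm av}(R)\sim\dfrac{\sqrt2\,L\ln^{3/2}\min\{M,R\}}{6\,\zeta(3/2)\sqrt R}$.*
4) *If $\tau>3/2$, then $C_{\rm av}(R)=O(L/\sqrt R)$.*

*Parts 1 and 3 remain true if a fixed number of the most popular files is omitted from the definition of $C_{\rm av}$, without renormalizing.*

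**LEMMA 14** [HOT-SPOT TERM]: *For $0\le R<M$, $C_{\rm hot}(R)=Np_1/(4x_R)$. As $R\to\infty$, $x_R\sim(R/\zeta(1/\tau))^\tau$ if $\tau<1$, and $x_R\sim R/\ln R$ if $\tau=1$.*

### C. Required Link Capacity

For $1<\tau\le3/2$, the two terms of (1) compete for the spare slots. The load is then the unique positive root $Z$ of
$$\frac N{4Z}+\Big(\frac GZ\Big)^{1/(\tau-1)}=S,\tag{4}$$
in the regimes and with the values of $G$ listed below. The first summand counts the slots that relieve hot spots, and the second counts those that shorten routes.

**THEOREM 15** [CAPACITY FOR ZIPF POPULARITY]: *Let $M\to\infty$. In each row of Table I, $C^\star\simeq Z$.*

TABLE I. THE REQUIRED LINK CAPACITY. Rows 1–7 assume $S\to\infty$.

| Row | $\tau$ | Regime | $Z$ |
|---|---|---|---|
| 1 | $\tau<\frac32$ | $M/S\to0$ | $\dfrac{\sqrt2\,M^{3/2-\tau}}{6\sqrt K\,(1-2\tau/3)^{3/2}H_\tau(M)}$ |
| 2 | $\tau<\frac32$ | $M/S\to y\in(0,\infty)$ | $\dfrac{\sqrt N\,S^{1-\tau}F_\tau(y)}{2H_\tau(M)}$ |
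| 3 | $\tau<1$ | $M/S\to\infty$ | $\dfrac14\max\Big\{\sqrt N,\ \dfrac{(1-\tau)\,\zeta(1/\tau)^\tau N}{M^{1-\tau}S^\tau}\Big\}$ |
| 4 | $\tau=1$ | $M/S\to\infty$ | $\dfrac1{4\ln M}\max\Big\{\sqrt N\ln\dfrac MS,\ \dfrac{N\ln S}S\Big\}$ |
| 5 | $1<\tau<\frac32$ | $M/S\to\infty$ | root of (4) with $G=\dfrac{\sqrt N\,F_\tau(\infty)}{2\zeta(\tau)}$ |
| 6 | $\tau=\frac32$ | any | root of (4) with $G=\dfrac{\sqrt{2N}\ln^{3/2}\min\{M,S\}}{6\,\zeta(3/2)}$ |
| 7 | $\tau>\frac32$ | any | $\dfrac N{4S}$ |
| 8 | any | $S$ fixed | $\dfrac14\max\Big\{\sqrt N,\ \dfrac{Np_1}{x_S}\Big\}$ |

Every sequence with $M\to\infty$ has a subsequence that falls in one of the rows.

### D. Discussion on Asymptotic Laws

Let $K$ be fixed, as in [1]. For $S=\Theta(N)$, Table I confirms the orders found there and supplies the constants wherever the load grows.

For $S=o(N)$, hot spots dominate once $S=o(S_\tau)$, where
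$$S_\tau=\begin{cases}N^{1-1/(2\tau)},&1/2<\tau\le1,\\N^{1/(4-2\tau)},&1<\tau<3/2,\\N/\ln^3N,&\tau=3/2,\\N,&\tau>3/2.\end{cases}$$
Thus $\tau=1/2$ is a transition point, in addition to the known points $1$ and $3/2$. The load can also exceed $\sqrt N$ in order, which no entry of [1, Table III] does. For instance, if $S=0$, the single holder of file 1 forces $C^\star\ge p_1(N-1)/4$. This is $\Theta(N)$ for $\tau>1$.

The replica counts must change as well. Theorem 10 of [1] bounds the load of the canonical placement by a constant times $C^\star$, plus $3+K^{-1}\sum_mp_m^{2/3}$. Take $K=1$, $\tau=6/5$ and $S=\sqrt N$. Row 5 gives $C^\star\sim\sqrt N/4$, and the additive term is $O(N^{1/5})$.

The density solution of [1] allots $\max\{1,\min\{N,(r/m)^{4/5}\}\}$ copies to file $m$, for some real $r$, and the canonical placement rounds these numbers down. Before rounding, each file $m\le r/2$ uses at least a constant amount of spare capacity, so $r=O(S)$. File 1 therefore has $O(N^{2/5})$ copies, and some link next to one of them carries $\Omega(N^{3/5})$. Hence that theorem does not hold as stated. The example does not affect the average-link guarantee in [1, Theorem 9].

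## VI. CONCLUSIONS & FUTURE WORK

On the torus with common popularity, a large worst-link load is determined to first order by the mean delivery distance and the output of single replicas. Packing whole files into individual caches and balancing the traffic over individual links cost only a lower-order term.

Three questions remain open here. We do not have closed forms for all the constants $e_W$ in rows 2 and 5, although Lemma 1 bounds each within a factor $1.061$. We do not claim that the exponent $9/10$ is optimal. Finally, when $\Phi$ is bounded, Theorem 9 shows that $C^\star$ is bounded but does not give its value.

## APPENDIX A

**Proof of Lemma 1:** The points within distance $t$ of the sites have area at most $2Wt^2$. Hence
$$d(\Pi)\ge\int_0^{1/\sqrt{2W}}(1-2Wt^2)\,dt=\frac{\sqrt2}{3\sqrt W}.$$

For the construction, use the coordinates $u=x_1+x_2$ and $v=x_1-x_2$. The norm becomes $\max\{|u|,|v|\}$, and $[0,2)\times[0,1)$ is a fundamental domain. Given positive integers $n_1+\dots+n_k=W$, cut this domain into strips of heights $n_i/W$. Cut strip $i$ into $n_i$ rectangles of width $2/n_i$, and serve each rectangle from its center. The areas are equal, so the pattern is balanced.

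A rectangle with half-sides $r\le r'$ has mean norm $r'/2+r^2/(6r')$ about its center. Therefore
$$d(\Pi)\le\frac{\sqrt2}{3\sqrt W}\sum_i\frac{n_i}W\psi(y_i),\qquad\psi(y)=\frac{3y+y^{-3}}4,\qquad y_i=\max\Big\{\frac{n_i}{\sqrt{2W}},\frac{\sqrt{2W}}{n_i}\Big\}.\tag{5}$$
With $k=\lceil\sqrt{W/2}\rceil$ nearly equal parts, $n_i=\sqrt{2W}+O(1)$. Since $\psi(1)=1$ and $\psi'(1)=0$, the sum in (5) is $1+O(1/W)$.

For the uniform factor, note that $\psi$ increases on $[1,\infty)$ and $\psi(\sqrt{3/2})<1.055<3/(2\sqrt2)$. So it suffices to have all parts between $\alpha=\lceil\sqrt{4W/3}\rceil$ and $\alpha'=\lfloor\sqrt{3W}\rfloor$. This is possible if $k\alpha\le W\le k\alpha'$ for some integer $k$. For $W\ge51$ such a $k$ exists, because
$$\frac W\alpha-\frac W{\alpha'}\ge\frac{W(0.577\sqrt W-2)}{(1.155\sqrt W+1)(1.732\sqrt W-1)}>1.$$
For smaller $W$, take:

| $W$ | 2, 3 | 6, 8, 9, 10, 12 | 15–24 | 25–40 | 41–50 |
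|---|---|---|---|---|---|
| $k$ | 1 | 2 | 3 | 4 | 5 |

For $W=7,11,13,14$, the partitions $3+4$, $5+6$, $4+4+5$ and $4+5+5$ make the sum in (5) smaller than $1.05$. For $W=1,4$, axis-parallel squares give $d=1/(2\sqrt W)$, as required. For $W=5$, use the centered square cells of the lattice generated by $(2,1)/5$ and $(-1,2)/5$. With $U_1,U_2$ independent and uniform on $[-\frac12,\frac12]$, they give $d\le\frac25\mathbb E|2U_1+U_2|=\frac{13}{60}<\frac1{2\sqrt5}$. ∎

**Proof of Lemma 2:** Take a solution of Problem 1 with maximum load $C$. The sites of $\Pi_m$ are the holders of file $m$, scaled by $1/L$. Draw a uniform node $n$, and let $I$ be the holder selected by its routes. Put $X=(n+U)/L$, with $U$ independent and uniform on $[-\frac12,\frac12]^2$.

Then $L\,d(\Pi_m)$ exceeds the mean hop count of file $m$ by at most $1/2$. The popularity-weighted mean hop count is $\sum_\ell C_\ell/N\le2C$, so the first term of (1) is at most $C+1/4$. A holder of file $m$ sends it at rate at most $4C$ to other nodes, and serves itself at rate at most 1. So the second term is also at most $C+1/4$. ∎

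**Proof of Lemma 3:** Consider a file that is not rare, and let $x=4^{-j_m}W_m\ge h$. Then
$$h-1\le w_m\le\min\{x,4h\}-1\le(1-\varepsilon/4)x\le(1-\eta)x.$$
The pinned rare files hold at most a fraction $1-\eta$ of the rare sites. This proves part 1.

If $x<4h$, then $w_m\ge(1-2\varepsilon)x$. Lemma 1 gives $2^{-j_m}d(\Pi'_m)\le(1+O(\varepsilon))d(\Pi_m)$. Each output is at most $(1+O(\varepsilon))Np_m/W_m\le4(1+O(\varepsilon))c$.

If $x\ge4h$, then $j_m=\nu-2\gamma$ and $L2^{-j_m}<2\varepsilon^{-5}\le\sqrt c$. Each output is at most $(1+O(\varepsilon))c$. All such files together contribute at most $\sqrt c=O(\varepsilon c)$ to part 3.

Rare files keep their mean distance, and their largest share does not increase. Parts 2 and 3 follow.

For a pinned file, Lemma 1 and $w_m<4h$ give $1/g=\varepsilon/\sqrt h=O(\varepsilon\,d(\Pi'_m))$. Thus
$$b2^{k_m}\le L2^{-j_m}/g=O\big(\varepsilon L2^{-j_m}d(\Pi'_m)\big).$$
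By part 3, pinned files contribute $O(\varepsilon c)$ to part 4.

Let $P$ be the total popularity of the rare files. Lemma 1 and (1) give $LP=O(c\sqrt h)$. The loose files other than the last hold less than a fraction $\eta$ of the rare sites and have the smallest ratios $p_m/W_m$. Their popularity is therefore at most $\eta P$. The last one has $p_m\le4cW_m/N\le4ch/N$. As $b2^\nu\le L$, loose files contribute at most $\eta LP+4ch/L=O(\varepsilon c)$. ∎

**Proof of Lemma 4:** We use Bernstein's inequality [17]. If $Y$ is a sum of independent variables in $[0,A]$ and $\mathbb EY=\mu$, then
$$\Pr(|Y-\mu|\ge t)\le2\exp\Big(-\frac{t^2}{2A\mu+2At/3}\Big).$$
For $0<\theta\le1$ and $\lambda>0$, it follows that
$$|Y-\mu|\le\theta\mu+3A\lambda/\theta\tag{6}$$
except with probability at most $2e^{-\lambda}$. We take $\lambda=\ln(16g^2)=O(\varepsilon^{-1/2})$.

Independently for each pinned file, reflect with probability $1/2$ and then shift uniformly modulo $g$. Fix a level $k$. The quantities below are periodic modulo $g$, so there are only $4g^2$ of them, however large $N$ is. The sums run over the files of level $k$.

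| Quantity | Bound $A$ per file | Mean | $\theta$ |
|---|---|---|---|
| Replicas with a given home | $4h$ | $g^{-2}\sum w_m$ | $\varepsilon^2$ |
| Their total output | $4h\bar q$ | $(b+1)^24^k\sum p_m$ | $\varepsilon$ |
| Traffic between two adjacent cells | $4h\bar q$ | at most $\frac12(b+1)^24^k\sum p_m(g\,d(\Pi'_m)+2)$ | $\varepsilon$ |

In the last row, the bound $A$ holds because a cell path uses each link class modulo $g$ at most once. The mean follows from (2), since the randomization treats all $2g^2$ link classes alike.

With probability at least $1/2$, (6) holds for all quantities of level $k$. Different levels involve different files, so we can fix a successful choice for every level. The additive errors in (6) are $O(\varepsilon^{-7/2})$ in the first row and $O(c\varepsilon^{-5/2})$ in the other two.

*Cache capacity.* Spread each pinned replica evenly over the blocks of its home. Let $U_B$ be the resulting number of replicas in block $B$, and $U$ its average over the blocks. Put $\bar K=KN4^{-\nu}\ge\varepsilon^{-4}$. Lemma 3 gives $U\le(1-\eta)\bar K$. Dividing the first row by $4^k$ and summing over $k\ge\gamma$,
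$$|U_B-U|\le\varepsilon^2U+O(\varepsilon^{-7/2}4^{-\gamma})\le2\varepsilon^2\bar K.$$

Both $K|B|$ and $\bar K$ lie in $[Kb^2,K(b+1)^2]$, so they differ by at most $3\varepsilon^2\bar K$. The free room $K|B|-U_B$ is thus within $5\varepsilon^2\bar K$ of its average $\bar K-U\ge10\varepsilon^2\bar K$. It is positive, and at most $3/2$ times its average.

Spread every loose replica in proportion to the free room. No block overflows, because there are at most $KN$ replicas in all. Each block receives at most a fraction $\frac324^{-\nu}$ of any loose replica.

*The three sums.* For every $k\ge\gamma$, including the loose level $\nu$, we now have
$$\beta_k\le2(b+1)^2\sum_{m:k_m=k}p_m+O(c\varepsilon^{-5/2}4^{-k}),$$
and lower levels are empty. Hence $\sum_k\beta_k=O(b^2+c\sqrt\varepsilon)=O(c)$. Part 4 of Lemma 3 gives $\sum_k2^k\beta_k=O(\varepsilon bc+c/\varepsilon)=O(\varepsilon bc)$. Finally,
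$$\sum_k2^{-k}\Lambda_k\le\frac{1+\varepsilon}2(b+1)^2\sum_{m\text{ pinned}}p_m2^{k_m}\big(g\,d(\Pi'_m)+2\big)+O(c/\varepsilon).$$
Since $g2^{k_m}\le L2^{-j_m}/b$, parts 3 and 4 of Lemma 3 bound this by $(1+O(\varepsilon))bc$. ∎

**Proof of Lemma 5:** Put a replica in class $t\ge0$ if its output lies in $(2^{-t-1}\bar q,2^{-t}\bar q]$. Replicas of zero output form one more class.

Build a flow network with one copy of the tree of dyadic squares for each nonempty class, directed toward the blocks. Each replica supplies one unit at its home, in the tree of its class. All copies of block $B$ feed one arc to the sink, of capacity $K|B|$.

The spreading of Lemma 4 is a feasible flow. Let $f_t(Q)$ be its value through vertex $Q$ of tree $t$, including the supply at $Q$. Give that vertex capacity $\lceil f_t(Q)\rceil$. All supplies and capacities are integers, so an integral feasible flow exists. Its decomposition into unit paths assigns each replica to a block of its home. For a $j$-square $Q$,
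$$\sigma(Q)\le\sum_{t\ge0}2^{-t}\bar q\,(f_t(Q)+1)\le2\cdot4^j\sum_{k\ge j}\beta_k+2\bar q,$$
because $2^{-t}\bar q$ is less than twice any output in class $t$. ∎

**Proof of Lemma 6:** In both rules the positions have period $|B|$ and visit each node once per period. For unequal sides this follows from $\gcd(b,b+1)=1$. Hence each node gets at most $K$ replicas.

Split the list into consecutive groups, of size $b'$ in a square block and $b$ otherwise. A row or column contains at most one replica of each group. A non-leader of the first group has output at most $\sigma(B)/h$. A replica of a later group has output at most $1/b$ times the total of the preceding group. The sum is at most $\sigma(B)/h+\sigma(B)/b=O(\varepsilon c)$. ∎

**Proof of Lemma 7:** In stage 1, the move from $B_{j-1}$ to $B_j$ uses a given row or column of blocks with probability at most $2^{1-j}$. The traffic making this move inside a $j$-square $Q$ is $\sigma(Q)$. By Lemmas 4 and 5, the load of stage 1 is at most
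$$\sum_{j\ge1}2^{1-j}\Big(2\cdot4^j\sum_{k\ge j}\beta_k+2\bar q\Big)\le8\sum_k2^k\beta_k+4\bar q=O(\varepsilon bc).$$

In stage 2, the position within the cell is uniform and independent of the cell path. Fix a horizontal block link and a level $k$. Given the horizontal coordinate of the position, only steps between one particular pair of adjacent cells can use the link. They do so only if the vertical coordinate matches, which has probability $2^{-k}$. Vertical links are symmetric. The load is thus at most $\sum_k2^{-k}\Lambda_k\le(1+O(\varepsilon))bc$.

In stage 3, file $m$ has traffic $(b+1)^24^{k_m}p_m$ in each cell, between uniform endpoints. The load is at most $(b+1)^2\sum_mp_m2^{k_m}=O(\varepsilon bc)$. ∎

**Proof of Lemma 8:** We bound five contributions.

1) *Transit* uses no link along a reserved row or column. Consider any other horizontal link. Given the horizontal coordinate of $u$, only steps between one pair of adjacent blocks can use it, and they do so with probability $1/(b-h)$. Vertical links are symmetric. By Lemma 7 and $h/b\le\varepsilon$, the load is at most $(1+O(\varepsilon))c$.

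2) *First exit segments of leaders* use only links along reserved rows and columns. Leaders on the same row or column have the same position in different blocks, so they are at least $b$ apart. Their segments therefore share no link. The load is at most $\bar q/4=(1+O(\varepsilon))c$.

3) *First exit segments of other replicas* reach a link only from its own row or column, within a bounded number of blocks. By Lemma 6 they contribute $O(\varepsilon c)$.

4) *The other exit segments* stay within the starting block and its neighbors. Each uses a given row or column with probability $O(1/b)$. Since $\sigma(B)=O(c)$, they contribute $O(c/b)$.

5) *Arrival* traffic is at most $(b+1)^2$ per block. It uses a given row or column with probability $O(1/b)$, and contributes $O(b)$.

No link carries both of the first two contributions, and the last three are $O(\varepsilon c)$. ∎

**Proof of Theorem 9:** The lower bound is Lemma 2. Let $c=\max\{\Phi+1,c_0\}$. If $c\le N$, the construction applies. Lemmas 6 and 8 then give $C^\star\le c+O(c^{9/10})$, because $\varepsilon=O(c^{-1/10})$.

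One site per file shows that $\Phi\le N/4$. So $c>N$ is possible only if $N<c_0$. In that case any placement with simple paths gives $C^\star\le N<c_0$. ∎

**Proof of Corollary 10:** Both inequalities follow from Lemma 1 and $s(\Pi_m)\ge1/W_m$. For uniform popularity and $M=KN$, we have $\Phi=L/4$ and $\Psi=\sqrt2L/6$. ∎

**Proof of Lemma 11:** The lower bound follows from $d(\Pi_m)\ge e_{W_m}$ and $s(\Pi_m)\ge1/W_m$.

Let $[W_m]$ attain $C_{\rm av}(S-R)$, and let $[V_m]$ attain $C_{\rm hot}(R)$. Take a pattern with $W_m$ sites and mean distance arbitrarily close to $e_{W_m}$. Replace each site of share $\pi$ by $\lceil\pi V_m\rceil$ coincident sites that divide this share equally. The mean distance is unchanged, and every share is now at most $1/V_m$. The number of sites is an integer smaller than $W_m+V_m$. The new patterns thus use at most $\sum_m(W_m-1)+\sum_m(V_m-1)\le S$ spare slots.

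For the last claim, take $V_m=\lceil Rp_m\rceil$. ∎

**Proof of Theorem 12:** For any set $\mathcal I$ of files, Lemma 1 and Hölder's inequality give
$$\sum_{m\in\mathcal I}p_me_{W_m}\ge\frac{\sqrt2}3\Big(\sum_{m\in\mathcal I}p_m^{2/3}\Big)^{3/2}\Big(\sum_{m\in\mathcal I}W_m\Big)^{-1/2}.\tag{7}$$
Hence $\Phi\ge Z$, where $Z$ is the claimed value. Fix $\delta\in(0,1/3)$ and take
$$W_m=\Big\lceil(1-2\delta)S\,\frac{p_m^{2/3}}{\sum_ip_i^{2/3}}\Big\rceil+\Big\lfloor\frac{\delta S}M\Big\rfloor.$$
These counts use at most $(1-\delta)S$ spare slots, and $\min_mW_m\to\infty$. Since $S\sim KN$, Lemma 1 gives
$$C_{\rm av}((1-\delta)S)\le(1+o(1))(1-2\delta)^{-1/2}Z.$$
Also $C_{\rm hot}(\delta S)=O(1/\delta)$. As $\delta$ is arbitrary, Lemma 11 gives $\Phi\simeq Z$, and Theorem 9 completes the proof. ∎

## APPENDIX B

**Proof of Lemma 13:** Let $a\ge0$ be the fixed number of omitted files. Omitting files can only lower the cost, so $a$ matters only in the lower bounds.

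**Part 1:** The function $W(t)=\lceil((1-2\tau/3)/t)^{2\tau/3}\rceil$ is admissible in (3) and has finite cost. Every admissible function satisfies $W(t)\le1+1/t$. Hence $0<F_\tau(y)<\infty$.

By rearrangement, optimal counts can be taken non-increasing. The step functions $t\mapsto W_{a+\lceil tR\rceil}$, extended by 1, are then non-increasing and satisfy the constraint in (3). Moreover,
$$R^{\tau-1}\sum_{m>a}m^{-\tau}e_{W_m}=\int_0^{(M-a)/R}\Big(\frac{a+\lceil tR\rceil}R\Big)^{-\tau}e_{W_{a+\lceil tR\rceil}}\,dt.$$
By Helly's selection theorem, every subsequence of these step functions has a pointwise convergent subsequence. Fatou's lemma shows that the limit is admissible, and that the displayed quantity has lower limit at least $F_\tau(y)$.

Conversely, take an admissible $W$ of finite cost, extend it by 1 from $y$ on, and put $W_m=W(m/R)$. Monotonicity gives $\sum_m(W_m-1)\le R$. With $f(t)=t^{-\tau}e_{W(t)}$,
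$$R^{\tau-1}\sum_mm^{-\tau}e_{W_m}=\int_{1/R}^{(M+1)/R}f(\lfloor tR\rfloor/R)\,dt.$$
The integrand is at most $2^\tau f(t)$ and tends to $f(t)$ almost everywhere. Dominated convergence gives the limit $\int_0^yf$.

**Part 2:** At most $R$ files have more than one site, so
$$C_{\rm av}(R)\ge\frac L4\sum_{m>R}p_m.\tag{8}$$
For $\tau<1$ this matches the bound $C_{\rm av}(R)\le L/4$. For $\tau=1$, take $W_m=\lceil(R/(3m))^{2/3}\rceil$, which uses at most $R$ spare slots. The files $m>R$ contribute exactly the right side of (8). The others contribute $O(L/\ln M)$, which is of lower order because $\ln(M/R)\to\infty$.

**Part 3:** Let $r=\min\{M,\lfloor R/\ln^2R\rfloor\}$, so that $H_1(r)\sim\ln\min\{M,R\}$. The files $a<m\le r$ have at most $R+r\sim R$ sites. Applying (7) to them gives the lower bound.

For the upper bound, take $W_m=\lceil R/(mH_1(r))\rceil$ for $m\le r$, and $W_m=1$ otherwise. The counts for $m\le r$ tend to infinity uniformly, so by Lemma 1 these files contribute at most $1+o(1)$ times the claimed value. Other files exist only if $r=\lfloor R/\ln^2R\rfloor$. They then contribute $O(L/\sqrt r)=O(L\ln R/\sqrt R)$, which is of lower order.

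**Part 4:** Take $W_m=\lceil Rm^{-2\tau/3}/\zeta(2\tau/3)\rceil$ and use $e_W\le1/(2\sqrt W)$. ∎

**Proof of Lemma 14:** The condition $p_m/W_m\le p_1/x$ says that $W_m-1$ is at least the number of integers $j\ge1$ with $jm^\tau<x$. It can be met for all files exactly when at most $R$ pairs $(j,m)$ with $m\le M$ satisfy $jm^\tau<x$. Since $x_R\le(\lfloor R\rfloor+1)^\tau\le M^\tau$, this is equivalent to $x\le x_R$.

The number of pairs with $jm^\tau\le x$ is $\sum_j\lfloor(x/j)^{1/\tau}\rfloor$. For $\tau<1$ it is asymptotic to $\zeta(1/\tau)x^{1/\tau}$, by dominated convergence. For $\tau=1$ it is $x\ln x+O(x)$. Inverting these estimates gives the result. ∎

**Proof of Theorem 15:** By Theorem 9, it suffices to prove $\Phi\simeq Z$. We may assume that $Z$ either tends to infinity or is bounded, and lower bounds are needed only in the first case. Below, $\delta>0$ is fixed and arbitrarily small, and $R$ is the parameter of Lemma 11.

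**Row 1:** Apply Theorem 12, using $H_{2\tau/3}(M)\sim M^{1-2\tau/3}/(1-2\tau/3)$.

**Row 2:** Lemma 13 gives $\Phi\ge C_{\rm av}(S)\sim Z$. Also $N\le M+S=O(S)$. If $Z\to\infty$, take $R=S/\sqrt Z$. Then $C_{\rm av}(S-R)\sim Z$ and $C_{\rm hot}(R)=O(\sqrt Z)$. If $Z$ is bounded, take $R=S/2$.

**Rows 3 and 4:** Lemmas 13 and 14 give $Z\sim\max\{C_{\rm av}(S),C_{\rm hot}(S)\}$. They also give
$$C_{\rm av}(\delta S)\sim C_{\rm av}(S),\qquad C_{\rm hot}((1-\delta)S)\sim(1-\delta)^{-\tau}C_{\rm hot}(S).$$
Take $R=(1-\delta)S$.

**Rows 5 and 6:** By Lemma 13, $C_{\rm av}(T)\sim GT^{1-\tau}$ whenever $T=\Theta(S)$. Put $R_1=(G/Z)^{1/(\tau-1)}$ and $R_2=N/(4Z)$, so that $R_1+R_2=S$.

For the upper bound, take $R=R_2/(1+\delta)$. Then $S-R=(R_1+\delta S)/(1+\delta)=\Theta(S)$, and
$$C_{\rm hot}(R)\le(1+\delta)Z,\qquad C_{\rm av}(S-R)\le(1+o(1))(1+\delta)^{\tau-1}Z.$$

For the lower bound, suppose that along a subsequence some feasible patterns have objective at most $(1-\delta)Z$. Since $\tau>1$, there is a fixed $a$ with $\sum_{m\le a}p_m\ge1-\delta/2$. The hot-spot term forces $W_m\ge p_mR_2/(1-\delta)$. The first $a$ files therefore use at least $(1+\delta/2)R_2-a$ spare slots. This leaves at most
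$$R_1+a-\delta R_2/2$$
for the others. Pass to a further subsequence on which $R_1=o(S)$ or $R_1=\Theta(S)$. In the first case the displayed number is eventually negative, which is impossible. In the second, Lemma 13 with the first $a$ files omitted shows that the first term of (1) is at least
$$(1-o(1))\,G(R_1+a)^{1-\tau}\sim Z.$$
This is also a contradiction.

**Row 7:** For any fixed $a$, patterns with objective $c$ satisfy
$$\frac N{4c}\sum_{m\le a}p_m\le\sum_{m\le a}W_m\le S+a.$$
Taking $a$ large gives $\Phi\ge(1-o(1))Z$. With $R=(1-\delta)S$, Lemmas 11 and 13 give $\Phi\le\max\{O(\sqrt{Z/\delta}),\,Z/(1-\delta)\}$.

**Row 8:** Taking $R=S$ gives $\Phi\le\max\{L/4,C_{\rm hot}(S)\}=Z$. If $\tau\le1$, then (8) gives $C_{\rm av}(S)\sim L/4$, and the lower bound of Lemma 11 matches. If $\tau>1$, then $C_{\rm hot}(S)=\Theta(N)$, so $Z=C_{\rm hot}(S)\le\Phi$ once $N$ is large. ∎
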